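\documentclass[11pt]{article}

\usepackage[margin=1.3in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\y}{\mathbf y}
\newcommand{\X}{\mathbf X}
\newcommand{\m}{\mathbf m}
\newcommand{\V}{\mathbf V}
\newcommand{\e}{\mathbf e}
\newcommand{\I}{\mathbf I}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\bg}{\boldsymbol{\gamma}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newtheorem{thm}{Theorem}[section]

\begin{document}

\title{A Short Proof of Selection Consistency for an\\ EM Algorithm in Bayesian Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the EM algorithm of \citet{WLJ} for variable selection in linear regression, and give a short proof of their theorem that it finds the true model when $p$ grows with $n$. Whatever the current model, the E-step is a small perturbation of ordinary least squares. The theorem therefore follows from one matrix identity and one application of Markov's inequality. No tail bound or union bound is needed, and the errors need not be Gaussian or independent. The argument also shows that two iterations suffice from any starting point. As in the original proof, the rate prescribed for the spike variance is taken to be its exact order. An example shows that an upper bound alone is not enough.
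\end{abstract}

\section{Introduction}

Consider the regression model
\begin{equation}\label{eq:model}
\y=\X\bb+\e,
\end{equation}
with a response $\y\in\mathbb R^n$, a fixed $n\times p$ design $\X$ and a noise vector $\e$. The aim of variable selection is to recover the binary vector $\bg$ that marks the non-zero entries of $\bb$. A standard Bayesian device is the spike and slab prior \citep{MB}, whose continuous form draws each $\beta_j$ from either a narrow or a wide normal distribution \citep{GM}.

For this prior, \citet{RG} used EM to maximize the posterior over $\bb$, with $\bg$ as the missing data. \citet{WLJ} exchanged the two roles, so that their algorithm outputs a model directly. Their main theorem states that this model is correct with probability tending to one. The work was later presented in the thesis of \citet{Wthesis} and in a journal version \citep{WOJL}. Our statements and comparisons refer to the 2016 preprint; we have not examined the proofs in those two later texts.

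The algorithm thresholds a quantity built from a ridge estimator $\m=\V\X^T\y$, where $\V=(\X^T\X+D^{-1})^{-1}$ and the diagonal matrix $D$ depends on the data. The original proof splits $\m$ into truth, bias and noise, much as one does for thresholded ridge regression with a fixed penalty \citep{SD}. Because $D$ is random, the noise term is not Gaussian. It is therefore factored as a random matrix times the least squares error, and the $\ell_\infty$ operator norm of that matrix is bounded through its spectral norm. A Gaussian tail estimate for each coordinate and a union bound then finish the argument.

In this paper we show that all of these steps can be dropped. If $\hat\bb$ is the least squares estimator, then
\[
\m=\hat\bb-\V D^{-1}\hat\bb,
\]
and the matrix $\V D^{-1}$ is small for every possible $D$. Moreover, the hypotheses of the theorem already put the \emph{total} mean squared error of $\hat\bb$, summed over all $p$ coordinates, below the selection threshold. So there is no need to study the distribution of any single coordinate, or of anything that involves $D$.

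The ingredients are classical. Ridge estimators were expressed through $\hat\bb$ by \citet{HK}, and \citet{IR} compare spike and slab posterior means with least squares. Closest to our argument is that of \citet[Theorems 3.1 and 3.2]{ZZ} for the adaptive elastic net, which removes data-dependent weights by a deterministic comparison and then uses a second moment bound. That thresholding a uniformly accurate estimator recovers the support is also well known; see \citet[Theorem 2.7]{ZJL}. Our contribution is to observe that these ideas give the theorem of \citet{WLJ} over its whole range of exponents. None of the cited results is used in the proof.

Section 2 recalls the algorithm and Section 3 states the theorem. Section 4 explains the condition on the spike variance, and Section 5 contains some remarks. The complete proof is in the Appendix.

\section{The EM Algorithm}

\subsection{Prior Specification}

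We write $s^2$ for the error variance in the working Gaussian likelihood, and keep $\sigma^2$ for its true value. Given a spike variance $v_0$ and a slab variance $v_1>v_0>0$, put
\[
D_{\bg}=\diag\big(\gamma_jv_1+(1-\gamma_j)v_0\big)_{j=1}^p .
\]
The prior is
\begin{align*}
\bb\mid\bg,s^2&\sim\textsf{N}_p(\mathbf 0,s^2D_{\bg}), &
\gamma_j\mid\theta&\overset{\text{iid}}{\sim}\textsf{Bern}(\theta),\\
\theta&\sim\textsf{Beta}(a_0,b_0), &
s^2&\sim\textsf{IG}(\nu/2,\nu\lambda/2).
\end{align*}

\subsection{The Algorithm}

Start from any $\bg^{(0)}\in\{0,1\}^p$, $\theta^{(0)}\in(0,1)$ and $s^2_{(0)}>0$. For $t=0,1,\dots$, the next iterate is computed as follows.

\subsubsection*{E Step}
Given $\y$ and the current parameters, $\bb$ has the distribution $\textsf{N}_p(\m,s^2_{(t)}\V)$, where
\begin{equation}\label{eq:E}
\V=\big(\X^T\X+D_{\bg^{(t)}}^{-1}\big)^{-1},\qquad \m=\V\X^T\y .
\end{equation}

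\subsubsection*{M Step}
Set $\gamma_j^{(t+1)}=1$ if
\begin{equation}\label{eq:M}
m_j^2+s^2_{(t)}V_{jj}\;>\;r^{(t)}:=\frac{s^2_{(t)}}{1/v_0-1/v_1}
\Big(\log\frac{v_1}{v_0}-2\log\frac{\theta^{(t)}}{1-\theta^{(t)}}\Big),
\end{equation}
and $\gamma_j^{(t+1)}=0$ otherwise. Then set
\begin{align}
\theta^{(t+1)}&=\frac{\sum_j\gamma_j^{(t+1)}+a_0-1}{p+a_0+b_0-2},\label{eq:theta}\\
s^2_{(t+1)}&=\frac{\EE_t\big[\|\y-\X\bb\|^2+\bb^TD_{\bg^{(t+1)}}^{-1}\bb\big]+\nu\lambda}{n+p+\nu},\label{eq:s}
\end{align}
where $\EE_t$ averages over the distribution of $\bb$ from the E-step. For $\nu=\infty$, the last update means $s^2_{(t+1)}=\lambda$.

\subsubsection*{Stopping Rule}
\citet{WLJ} stop once the model has been the same for three iterations. We allow any rule that performs at least two updates, and denote the final model by $\hat\bg$.

\section{Asymptotic Consistency}

Let the data follow \eqref{eq:model} with true coefficient vector $\bb^*$, and suppose only that
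\begin{equation}\label{eq:noise}
\EE\,\e=\mathbf 0,\qquad \EE\,\e\e^T=\sigma^2\I_n,
\end{equation}
with $\sigma^2$ fixed. This includes the Gaussian errors of \citet{WLJ}. The dimension $p$ tends to infinity with $n$, and we suppress the dependence of $\X$, $\bb^*$ and the other quantities on $n$. Define
\[
\gamma_j^*=\mathbf 1\{\beta_j^*\ne0\},\qquad
\beta_{\min}=\min_{j:\,\beta_j^*\neq0}|\beta_j^*|,\qquad
\ell=\lambda_{\min}(\X^T\X),
\]
with $\beta_{\min}=\infty$ if $\bb^*=\mathbf 0$. Throughout, $\|\cdot\|$ is the Euclidean norm or the corresponding operator norm, and $a\asymp b$ means that $a/b$ lies between two positive constants for large $n$. The regularity conditions are the original ones:
\begin{align*}
(A1)\quad&\ell^{-1}=O(n^{-\eta_1}),\quad 0<\eta_1\le1;\\
(A2)\quad&\|\bb^*\|=O(n^{\eta_2}),\quad 0<\eta_2<\eta_1;\\
(A3)\quad&\liminf_n\, n^{(1-\eta_3)/2}\beta_{\min}>0,\quad 0\le\eta_3<1;\\
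(A4)\quad&a_0\sim p,\quad b_0\sim p,\quad \nu=\infty,\quad \lambda=1.
\end{align*}

Condition (A1) makes least squares accurate, (A2) limits the effect of shrinkage, and (A3) keeps the signals above the threshold. Condition (A4) serves only to fix the order of that threshold. The following is Theorem 3.1 of \citet{WLJ}, with normality relaxed to \eqref{eq:noise}.

\begin{thm}\label{thm:main}
Suppose that (A1)--(A4) hold and that $p=O(n^\alpha)$ for some $0\le\alpha<1$. Let $v_1$ be fixed, and let
\begin{equation}\label{eq:r0}
v_0\asymp n^{-r_0},\qquad
1-\eta_3<r_0<\min\Big\{\eta_1-\alpha,\ \frac23(\eta_1-\eta_2)\Big\}.
\end{equation}
Then, with probability tending to one, $\bg^{(t)}=\bg^*$ for all $t\ge2$ and all starting values simultaneously. In particular,
\[
\PP(\hat\bg=\bg^*)\to1\quad\text{as }n\to\infty .
\]
If $\theta^{(0)}$ and $s^2_{(0)}$ are fixed constants, the conclusion also holds for $t=1$.
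\end{thm}

\begin{proof}
The proof is given in the Appendix.
\end{proof}

\section{The Order of the Spike Variance}

The first condition in \eqref{eq:r0} is printed in \citet{WLJ} as $0<v_0=O(n^{-r_0})$. Their proof uses it as an exact order: the bias bound in their step (R2) needs $1/v_0=O(n^{r_0})$. A lower bound on $v_0$ cannot be avoided, since the statement is false without one.

To see this, take
\[
p=\lfloor\sqrt n\rfloor,\qquad \X^T\X=n\I_p,\qquad \bb^*=(1,0,\dots,0)^T,\qquad v_0=n^{-2},\qquad v_1=1,
\]
with standard Gaussian errors and hyper-parameters as in (A4). With
\[
(\eta_1,\eta_2,\eta_3,\alpha,r_0)=(1,\tfrac14,\tfrac34,\tfrac12,\tfrac13),
\]
we have $v_0=O(n^{-r_0})$, and all the other hypotheses hold. Start from $\theta^{(0)}=1/2$ and $s^2_{(0)}=1$. As in the first paragraph of the Appendix, $r^{(t)}\asymp n^{-2}\log n$ uniformly in $t$. Let $n$ be large, and suppose that $\hat\bb=\X^T\y/n$ has norm at most $2$, which happens with probability at least $1-p/n$.

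If $\gamma_j^{(t)}=1$, then $V_{jj}=1/(n+1)>r^{(t)}$, so variable $j$ stays in. If $\gamma_j^{(t)}=0$, then
\[
m_j^2+V_{jj}=\frac{\hat\beta_j^2}{(n+1)^2}+\frac1{n+n^2}\le\frac5{n^2}<r^{(t)},
\]
so it stays out. Thus the algorithm never leaves its initial model, and it is inconsistent from every wrong one.

\section{Further Discussion}

We have reduced the consistency of the EM algorithm to the single event $\|\hat\bb-\bb^*\|^2\le v_0$, which does not involve the iterates. Each restriction on $r_0$ has one role. The bound $r_0<\eta_1-\alpha$ makes this event likely, the bound $r_0<\frac23(\eta_1-\eta_2)$ keeps $\m$ close to $\hat\bb$, and the bound $r_0>1-\eta_3$ puts the signals above the threshold.

The reduction loses nothing in the rate of convergence. For Gaussian errors, the original proof ends with a failure probability of order $\exp(-cn^{\eta_1-r_0-\alpha})$. In that case $\ell\|\hat\bb-\bb^*\|^2\le\|\X(\hat\bb-\bb^*)\|^2$, and the right side is distributed as $\sigma^2\chi^2_p$. Since $\EE\exp(\chi^2_p/4)=2^{p/2}$ and $p=o(\ell v_0)$, our event fails with probability at most
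\[
2^{p/2}\exp\Big(-\frac{\ell v_0}{4\sigma^2}\Big)=O\big(\exp(-cn^{\eta_1-r_0})\big)
\]
for some $c>0$.

The argument does rely on $\X^T\X$ being invertible, which (A1) guarantees. Like the original theorem, it says nothing about the case $p>n$ or about the bootstrap ensemble version of the algorithm.

\appendix
\section*{Appendix: Proof of Theorem \ref{thm:main}}

\begin{proof}
We first record the orders of magnitude. For $t\ge1$ we have $s^2_{(t)}=1$ by (A4), and \eqref{eq:theta} gives
\[
\frac{a_0-1}{p+b_0-1}\le\frac{\theta^{(t)}}{1-\theta^{(t)}}\le\frac{p+a_0-1}{b_0-1}.
\]
So by (A4) the log-odds in \eqref{eq:M} are bounded. As $r_0>0$, it follows that $r^{(t)}\asymp v_0\log n$, uniformly in $t\ge1$, the data and the starting values. Put $\kappa=1/(\ell v_0)$, which is $O(n^{r_0-\eta_1})$ by (A1). By (A2), (A3) and \eqref{eq:r0}, the three quantities
\begin{equation}\label{eq:orders}
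\begin{gathered}
p\kappa=O(n^{\alpha+r_0-\eta_1}),\qquad
\frac{\kappa\|\bb^*\|}{\sqrt{v_0}}=O(n^{3r_0/2+\eta_2-\eta_1}),\\
\frac{v_0\log n}{\beta_{\min}^2}=O(n^{1-\eta_3-r_0}\log n)
\end{gathered}
\end{equation}
tend to zero. In particular $\kappa\to0$. From now on $n$ is large, in a way that depends only on these deterministic bounds.

The least squares estimator $\hat\bb=(\X^T\X)^{-1}\X^T\y$ has mean $\bb^*$ and covariance $\sigma^2(\X^T\X)^{-1}$. By Markov's inequality,
\[
\PP\big(\|\hat\bb-\bb^*\|^2>v_0\big)\le\frac{\sigma^2\tr\{(\X^T\X)^{-1}\}}{v_0}\le\sigma^2p\kappa\to0 .
\]

Suppose then that $\|\hat\bb-\bb^*\|\le\sqrt{v_0}$. Take any $t\ge1$ and write $D=D_{\bg^{(t)}}$. Whatever $\bg^{(t)}$ is, $D^{-1}$ is positive definite with norm at most $1/v_0$. Hence $V_{jj}\le\|\V\|\le1/\ell\le v_0$ and $\|\V D^{-1}\|\le\kappa$. Since
\[
\m=\V\X^T\X\hat\bb=\hat\bb-\V D^{-1}\hat\bb,
\]
we obtain from \eqref{eq:orders} that
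\[
\|\m-\bb^*\|\le\sqrt{v_0}+\kappa\big(\|\bb^*\|+\sqrt{v_0}\big)\le2\sqrt{v_0}.
\]
Now $v_0=o(r^{(t)})$ and $r^{(t)}=o(\beta_{\min}^2)$, so
\begin{align*}
m_j^2+V_{jj}&\le5v_0<r^{(t)} &&\text{if }\beta_j^*=0,\\
m_j^2+V_{jj}&\ge(\beta_{\min}-2\sqrt{v_0})^2>r^{(t)} &&\text{if }\beta_j^*\ne0 .
\end{align*}
By \eqref{eq:M}, $\bg^{(t+1)}=\bg^*$.

If $\theta^{(0)}$ and $s^2_{(0)}$ are fixed, then $r^{(0)}\asymp v_0\log n$ too, and the same lines apply at $t=0$ with $s^2_{(0)}V_{jj}$ in place of $V_{jj}$ and $4+s^2_{(0)}$ in place of $5$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[George and McCulloch(1993)]{GM}
George, E.~I. and McCulloch, R.~E. (1993), ``Variable selection via Gibbs sampling,'' \emph{Journal of the American Statistical Association}, 88, 881--889.

\bibitem[Hoerl and Kennard(1970)]{HK}
Hoerl, A.~E. and Kennard, R.~W. (1970), ``Ridge regression: biased estimation for nonorthogonal problems,'' \emph{Technometrics}, 12, 55--67.

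\bibitem[Ishwaran and Rao(2005)]{IR}
Ishwaran, H. and Rao, J.~S. (2005), ``Spike and slab variable selection: frequentist and Bayesian strategies,'' \emph{The Annals of Statistics}, 33, 730--773.

\bibitem[Mitchell and Beauchamp(1988)]{MB}
Mitchell, T.~J. and Beauchamp, J.~J. (1988), ``Bayesian variable selection in linear regression,'' \emph{Journal of the American Statistical Association}, 83, 1023--1032.

\bibitem[Ro\v{c}kov\'a and George(2014)]{RG}
Ro\v{c}kov\'a, V. and George, E.~I. (2014), ``EMVS: the EM approach to Bayesian variable selection,'' \emph{Journal of the American Statistical Association}, 109, 828--846.

\bibitem[Shao and Deng(2012)]{SD}
Shao, J. and Deng, X. (2012), ``Estimation in high-dimensional linear models with deterministic design matrices,'' \emph{The Annals of Statistics}, 40, 812--831.

\bibitem[Wang(2016)]{Wthesis}
Wang, J. (2016), ``Scalable algorithms for Bayesian variable selection,'' Ph.D. thesis, University of Illinois at Urbana-Champaign.

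\bibitem[Wang et~al.(2016)]{WLJ}
Wang, J., Liang, F., and Ji, Y. (2016), ``An ensemble EM algorithm for Bayesian variable selection,'' arXiv:1603.04360.

\bibitem[Wang et~al.(2022)]{WOJL}
Wang, J., Ouyang, Y., Ji, Y., and Liang, F. (2022), ``An ensemble EM algorithm for Bayesian variable selection,'' \emph{Bayesian Analysis}, 17, 879--900.

\bibitem[Zhang et~al.(2008)]{ZJL}
Zhang, J., Jeng, X.~J., and Liu, H. (2008), ``Some two-step procedures for variable selection in high-dimensional linear regression,'' arXiv:0810.1644.

\bibitem[Zou and Zhang(2009)]{ZZ}
Zou, H. and Zhang, H.~H. (2009), ``On the adaptive elastic-net with a diverging number of parameters,'' \emph{The Annals of Statistics}, 37, 1733--1751.

\end{thebibliography}

\end{document}
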